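# Uniform Hardness Amplification in NP to Negligible Advantage via Boosting without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that mild average-case hardness of NP against uniform algorithms can be amplified, inside NP, to computational indistinguishability. Roughly, suppose that some NP problem defeats every probabilistic polynomial-time algorithm on an inverse polynomial fraction of its inputs. Then there is a single NP language which, on an infinite set of lengths, contains about half of all strings, and whose yes-instances cannot be told from its no-instances with non-negligible advantage. The best previous uniform bound, due to Trevisan, was an inverse power of $\log n$. Negligible advantage was known only from hardness against circuits, and only for balanced functions.

The uniform hard-core lemma does not give such a theorem, because its boosting algorithm asks for values of the hard function. Our reduction obtains its examples from the adversary. We prove that any advantage in predicting whether a random hash function vanishes somewhere on a set $H$ lets us compress a noticeable part of $H$ almost optimally. We then give a boosting algorithm that turns such a compressor for a product set $Y^k$ into a circuit for $Y$, without being given any labels.

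## 1 Introduction

Hardness amplification turns a function that efficient algorithms get wrong now and then into a function that they can hardly predict at all. The standard example is Yao's XOR lemma [20], and a standard proof goes through Impagliazzo's hard-core lemma [13]. For NP the XOR lemma is of no use, since the parity of NP predicates need not be in NP. O'Donnell [16] replaced parity by monotone functions. Healy, Vadhan and Viola [10] added derandomization and nondeterminism, and reached negligible advantage for balanced functions. Both results start from hardness against *circuits*.

It is natural to hope that the uniform hard-core lemma of Holenstein [12] and of Barak, Hardt and Kale [1] carries these results over to algorithms. Uniform amplification is one of the two motivations given in [1]. The obstacle is visible in the statement of their theorem: the boosting algorithm has oracle access to the hard function. In cryptography this is harmless, because the reduction can generate solved instances. For a general NP problem we know of no way to do so.

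Accordingly, much less is known in the uniform setting. Trevisan [17, 18] amplified mild hardness in NP to advantage $1/(\log n)^{\Omega(1)}$, and Buresh-Oppenheim, Kabanets and Santhanam [4] reached the same bound with monotone codes; see also the survey [3]. To our knowledge this is the best published bound. Stronger uniform results, such as those of Impagliazzo, Jaiswal, Kabanets and Wigderson [14] and of Dikstein, Hopkins, Impagliazzo and Pitassi [6], need a class closed under complement, such as $\mathrm P^{\mathrm{NP}}$.

In this paper we ask whether the adversary can be made to supply the examples that boosting needs. We construct a language for which any distinguisher, however weak, yields a long batch of yes-instances of the original problem. It also yields a weak learner. Boosting then finishes the job.

**1.1 Our Result.** We identify a boolean function with the set of inputs it accepts, and write $\mu(F)$ for the density of this set. For boolean $A$ and $F$ and a uniform input, let
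$$\operatorname{cov}(A,F)=\mathbb E[AF]-\mathbb E[A]\,\mathbb E[F].$$
This is $\mu(F)(1-\mu(F))$ times the advantage of $A$ in distinguishing a random yes-instance of $F$ from a random no-instance. It also controls prediction:
$$\Pr[A=F]=\tfrac12+2\big(\mathbb E[A]-\tfrac12\big)\big(\mu(F)-\tfrac12\big)+2\operatorname{cov}(A,F)\le \tfrac12+\big|\mu(F)-\tfrac12\big|+2|\operatorname{cov}(A,F)|.\tag{1.1}$$

**THEOREM 1.1.** *Let $\{f_n\}$ be a family in NP, let $c>0$ and let $0<\alpha<1$. There are a family $\{F_N\}$ in NP, an integer $\kappa$ and a randomized algorithm $B$ such that the following holds for all large $n$, where $\mathcal N_n=\{N: n^\kappa\le N<(n+1)^\kappa\}$.*

1. *Some $N\in\mathcal N_n$ satisfies $|\mu(F_N)-\frac12|\le N^{-1+\alpha}$.*
2. *Let $N\in\mathcal N_n$ and $\epsilon\ge 2^{-n}$, and let $A:\{0,1\}^N\to\{0,1\}$ satisfy $|\operatorname{cov}(A,F_N)|\ge\epsilon$. Given $N$ and $\epsilon$, the algorithm $B$ runs in time $\operatorname{poly}(n/\epsilon)$. With probability at least $1-2^{-n}$ it returns a circuit with $A$-gates that computes $f_n$ on a $1-n^{-c}$ fraction of the inputs.*

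*For every $A$, the returned circuit accepts only yes-instances of $f_n$.*

The algorithm $B$ has no advice and no access to $f_n$. The family $F$ does not depend on $\epsilon$, so one language works against all polynomials at once.

Call $f$ *mildly hard* if, for some $c$, every probabilistic polynomial-time (PPT) algorithm errs on $f_n$ with probability more than $n^{-c}$ for infinitely many $n$. The probability is over a uniform input and the coins.

**COROLLARY 1.2.** *Suppose NP contains a mildly hard family, and let $0<\alpha<1$. Then there are a family $F$ in NP and an infinite set of lengths $N$ along which $|\mu(F_N)-\frac12|\le N^{-1+\alpha}$ and every PPT algorithm $A$ satisfies*
$$\big|\Pr[A(x)=1\mid F_N(x)=1]-\Pr[A(x)=1\mid F_N(x)=0]\big|\le N^{-\omega(1)}.$$
*If the hardness holds for all large $n$, the set of lengths can be chosen to meet $\mathcal N_n$ for all large $n$. If it moreover holds against time $2^{n^{\Omega(1)}}$, the advantage is $2^{-N^{\Omega(1)}}$ against time $2^{N^{\Omega(1)}}$.*

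By (1.1), no efficient predictor does noticeably better than a constant. The constant itself may still have advantage $N^{-1+\alpha}$. Some caveat of this kind is to be expected, since Healy, Vadhan and Viola [10] show that their balance hypothesis is necessary for black-box amplification. We deal with the remaining bias in two settings.

Call $f$ *mildly hard with advice* if, for some $c$, every PPT algorithm that prints a list of circuits on input $1^n$ has, for all large $n$, probability below $\frac12$ of including a circuit with error at most $n^{-c}$. This is the logarithmic advice model of [17].

**THEOREM 1.3.**

1. *Let $f$ be in NP with $\mu(f_n)=\frac12$ for all $n$. Suppose that $f$ is mildly hard with advice, or that $f$ has unique witnesses and is mildly hard at all large lengths. Then some $F$ in NP satisfies $\Pr[A(x)=F_N(x)]\le\frac12+N^{-\omega(1)}$ for uniform $x$, every PPT algorithm $A$ and all large $N$.*
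2. *Suppose NP contains a mildly hard family, balanced or not. Then for every $c$ there are a family $G$ in NP and polynomial-time samplable distributions $\mathcal D_N$ on $\{0,1\}^N$ such that every PPT algorithm $A$ has $\Pr_{x\sim\mathcal D_N}[A(x)=G_N(x)]<\frac12+N^{-c}$ for infinitely many $N$.*

Compared to Trevisan's theorem [18], Corollary 1.2 has the same hypothesis and gives negligible distinguishing advantage in place of an inverse power of a logarithm. This could not be achieved by decoding the earlier constructions better. They apply a monotone function to polynomially many instances listed in the input, and such constructions stop at advantage about $1/N$ [16].

Compared to [10], the first part of Theorem 1.3 replaces hardness against circuits by hardness against algorithms. Theorem 1.1 also applies to circuits. There it needs neither balance nor a superpolynomial size bound fixed in advance. Our polynomials are large, and we have not tried to reduce them.

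## 2 Overview of the proof

Let $Y$ be the set of yes-instances of a mildly hard problem. An input to the new language is a hash function $h$ on $k$-tuples of instances. We accept if
$$\exists\, z\in Y^k:\quad h(z)=0 .$$
This is an NP statement. The parameters are set so that the expected number of solutions is about $\ln 2$, which makes the language nearly balanced. It is the hashing test of Goldwasser and Sipser [9] and Valiant and Vazirani [19], applied to a direct product. It can also be read as a derandomized tribes function in the sense of [10]. Hiding instances behind a hash function goes back to Impagliazzo and Levin [15]. Our contribution is the decoder.

A distinguisher may know something about the *number* of solutions without knowing where any of them is. We choose the bits of $h$ from a dual BCH code, so that this cannot happen. Inclusion-exclusion and a hybrid argument show that the distinguisher, as a function of the seed of one hash bit, has a large Fourier coefficient at the syndrome of a small set of tuples in $Y^k$. The Goldreich-Levin algorithm [8] finds this syndrome, and syndrome decoding splits it into its members. Thus a noticeable part of $Y^k$ can be recovered from about $\log|Y^k|$ hash bits.

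Compression as a measure of computational entropy is due to Yao [20], and compressing one string by a hybrid argument over inner products is familiar from Hirahara's direct product generator [11]. The additional difficulty here is that several unknown strings act together.

**2.1 Boosting without labels.** The tuples that are recovered correctly form a set $T$ that we can recognize and sample, and that overlaps $Y^k$ noticeably. Fixing all but one coordinate of $T$ gives a set of instances, which we call a line. Our weak hypotheses are unions of lines.

A sample from $T$ lies in $Y^k$ with noticeable probability. We can afford to bet on this once, and it gives us $k$ positive examples. As in learning from positive and unlabeled data [5], these suffice to score hypotheses. However, $k$ is fixed with the language and may be far smaller than $1/\epsilon$. So, as in [1], the number of boosting rounds is the critical quantity. We show that the progress per round is independent of $\epsilon$, which affects only the time needed to find a weak hypothesis. One batch therefore serves for all rounds.

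The outcome is a short list of circuits, one of which is good. Following Trevisan [18], we remove the list with the search-to-decision reduction of Ben-David, Chor, Goldreich and Luby [2]. As in [16, 17], a guess for the density of $Y$ is encoded in the input length.

Throughout, $\epsilon$ is the reciprocal of an integer. Rejection sampling is always cut off after polynomially many attempts, at a cost of at most half the success probability of the procedure that uses it.

## 3 Hashing and Compression

Fix positive integers $m,t,L$. Identify each $z\in\{0,1\}^m$ with a distinct nonzero element $\zeta$ of $GF(2^{m+1})$. Put $w=2t(m+1)+1$ and
$$\operatorname{syn}(z)=(\zeta,\zeta^2,\dots,\zeta^{2t})\in\mathbb F_2^{w-1},\qquad v(z)=(1,\operatorname{syn}(z)),\qquad v(J)=\sum_{z\in J}v(z).$$
We use two known facts. The first is syndrome decoding of BCH codes, in the form given in [7].

**FACT 3.1.** *Any set of at most $2t$ of the vectors $v(z)$ is linearly independent. A set $J$ with $|J|\le t$ can be computed from $v(J)$ in time $\operatorname{poly}(m,t)$.*

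**FACT 3.2. (GOLDREICH-LEVIN [8])** *Let $g:\mathbb F_2^w\to\{0,1\}$ and $\hat g(v)=\mathbb E_a[g(a)(-1)^{\langle a,v\rangle}]$. Given $\theta$ and oracle access to $g$, one can list at most $4/\theta^2$ vectors in time $\operatorname{poly}(w/\theta)$, so that with probability at least $\frac12$ the list contains every $v$ with $|\hat g(v)|\ge\theta$.*

Let $a=(a_1,\dots,a_L)$ consist of $L$ rows in $\mathbb F_2^w$. We say that $z$ *survives* row $i$ if $\langle a_i,v(z)\rangle=0$. For $H\subseteq\{0,1\}^m$, define
$$F_H(a)=1\iff\text{some } z\in H\text{ survives all } L \text{ rows.}$$
For uniform $a$, the events "$z$ survives the first $i$ rows" have probability $2^{-i}$ and are $2t$-wise independent. Let $K$ count the elements of $H$ that survive all rows, and let $\lambda=\mathbb E K=|H|2^{-L}$.

**3.1 The Density.** The Bonferroni inequalities state that
$$0\le(-1)^t\Big(\mathbf 1[K=0]-\sum_{d<t}(-1)^d\binom Kd\Big)\le\binom Kt.\tag{3.1}$$

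**LEMMA 3.1.** *If $\lambda\le t/6$, then $\mathbb E\binom Kt\le2^{-t}$ and*
$$e^{-\lambda}-\lambda2^{-L}-2^{-t}\le\Pr[F_H=0]\le e^{-\lambda}+2^{-t}.$$

*Proof.* We have $\mathbb E\binom Kt\le\lambda^t/t!\le(e\lambda/t)^t\le2^{-t}$. For $d\le t$, the value of $\mathbb E\binom Kd$ is the same as under full independence. Applying (3.1) in both probability spaces shows that $\Pr[K=0]$ is within $2^{-t}$ of $(1-2^{-L})^{|H|}$. This number lies between $e^{-\lambda}-\lambda2^{-L}$ and $e^{-\lambda}$. $\square$

**3.2 From Distinguishers to Compressors.**

**DEFINITION 3.1.** *Maps $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^b$ and $\mathrm{Dec}:\{0,1\}^b\to\{0,1\}^m$ form an $\epsilon$-compressor for $H$ if the set $T=\{z:\mathrm{Dec}(\mathrm{Enc}(z))=z\}$ satisfies*
$$|T\cap H|\ge\epsilon\max(2^b,|H|).$$

**REMARK 3.1.** We have $|T|\le2^b$, and the two maps let us test membership in $T$. They also let us sample $T$ uniformly: draw $\beta\in\{0,1\}^b$ and output $\mathrm{Dec}(\beta)$ if $\mathrm{Enc}(\mathrm{Dec}(\beta))=\beta$. The accepted strings are in bijection with $T$, so an attempt succeeds with probability $|T|/2^b\ge\epsilon$.

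**LEMMA 3.2.** *Let $|\operatorname{cov}(A,F_H)|\ge\epsilon$ and $t\ge12\log_2(2/\epsilon)$. Put $\epsilon'=(\epsilon/(Lt))^{18}$. Given only $m,t,L,\epsilon$, one can generate in time $\operatorname{poly}(mtL/\epsilon)$ a pair of circuits with $A$-gates that form an $\epsilon'$-compressor for $H$ with probability at least $\epsilon'$.*

*Proof.* Both values of $F_H$ have probability at least $\epsilon$. We claim that
$$\epsilon\le\lambda\le\ln(2/\epsilon).\tag{3.2}$$
The lower bound is Markov's inequality. If the upper bound failed, some $H'\subseteq H$ would have $\ln(2/\epsilon)<|H'|2^{-L}\le\ln(2/\epsilon)+1\le t/6$. Lemma 3.1 would then give $\Pr[F_H=0]\le\Pr[F_{H'}=0]<\epsilon/2+2^{-t}\le\epsilon$.

*Isolating one row.* By (3.1) and Lemma 3.1, replacing $1-F_H$ with the truncated sum changes its covariance with $A$ by at most $2^{-t}\le\epsilon/2$. Hence
$$\frac\epsilon2\le\sum_{\substack{I\subseteq H\\1\le|I|<t}}2^{-L|I|}\,\big|\mathbb E[A\mid I\text{ survives all rows}]-\mathbb E[A]\big|.\tag{3.3}$$
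Consider an index $i$ and a fixing of all rows except $a_i$. Let $g$ be $A$ as a function of $a_i$, let $W\subseteq H$ be the set of survivors of the first $i-1$ rows, and put $q=2^{-(L-i+1)}$. For $|I|<t$ define
$$\Delta(I)=\mathbb E[g\mid I\text{ survives row }i]-\mathbb E[g]=\sum_{\emptyset\ne J\subseteq I}\hat g(v(J)).$$
The equality follows by expanding the indicator of survival in characters.

Impose the conditioning in (3.3) one row at a time, and use $\Pr[I\subseteq W]=2^{-(i-1)|I|}$. We find an index $i$ with
$$\frac{\epsilon}{2L}\le\mathbb E\sum_{\substack{I\subseteq W\\1\le|I|<t}}q^{|I|}\,|\Delta(I)|,\tag{3.4}$$
where the expectation is over the rows other than $a_i$. Fix this $i$.

*Locating a survivor.* Let $\theta=\epsilon^3/(16L)$. Let $V$ be the union of all $J\subseteq\{0,1\}^m$ with $|J|<t$ and $|\hat g(v(J))|\ge\theta$. These sets have distinct vectors $v(J)$, so Parseval's identity gives $|V|\le t/\theta^2$.

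If $I$ misses $V$, then $|\Delta(I)|\le2^{|I|}\theta$. By (3.2), such sets contribute at most
$$\theta\sum_d\frac{(2\lambda)^d}{d!}=\theta e^{2\lambda}\le\frac{\epsilon}{4L}$$
to (3.4). For the other sets we use $|\Delta(I)|\le1$. This gives $\mathbb E[PQ]\ge\epsilon/(4L)$, where
$$P=q\,|W\cap V|,\qquad Q=\sum_{I\subseteq W,\ |I|<t}q^{|I|}.$$
Now $Q^2$ is a polynomial of degree less than $2t$ in the indicators of the events $z\in W$. Its expectation can therefore be computed under full independence. Since $Q\le(1+q)^{|W|}$,
$$\mathbb E Q^2\le\big(1+2^{-(i-1)}(2q+q^2)\big)^{|H|}\le e^{3\lambda}\le8/\epsilon^3 .$$
Also $P\le t/\theta^2$. By Cauchy-Schwarz,
$$\Big(\frac{\epsilon}{4L}\Big)^2\le\frac{8}{\epsilon^3}\cdot\frac t{\theta^2}\cdot\mathbb E P .$$
Finally, $\mathbb E P=\lambda\,\mathbb E_{z\in H}\Pr[z\in V\mid z\in W]$ and $\lambda\le t$. We conclude that
$$\mathbb E_{z\in H}\Pr[z\in V\mid z\in W]\ge\frac{\epsilon^5\theta^2}{128L^2t^2}.\tag{3.5}$$

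*The compressor.* Guess $i$. Choose $r_1,\dots,r_{i-1}\in\mathbb F_2^{w-1}$ and the rows $a_{i+1},\dots,a_L$ uniformly. Let
$$\mathrm{Enc}(z)=\big(\langle r_j,\operatorname{syn}(z)\rangle\big)_{j<i}.$$
On input $\beta$, the map $\mathrm{Dec}$ sets $a_j=(\beta_j,r_j)$ for $j<i$, which determines $g$. It applies Fact 3.2 to $g$ and Fact 3.1 to every listed vector, ignoring vectors that do not decode to at most $t$ strings. It outputs a random one of the at most $4t/\theta^2$ strings obtained.

When $\beta=\mathrm{Enc}(z)$, the first $i-1$ rows are uniform conditioned on the survival of $z$. So for the right $i$, by (3.5), a uniform $z\in H$ is recovered with probability at least
$$\rho=\frac{\epsilon^5\theta^2}{128L^2t^2}\cdot\frac{\theta^2}{8t}=\frac{\epsilon^{17}}{2^{26}L^6t^3}.$$
Hard-wire all random choices. With probability at least $\rho/(2L)$, the guess of $i$ is right and $|T\cap H|\ge\frac\rho2|H|$. By (3.2), $|H|\ge\epsilon2^L\ge\epsilon2^{i-1}$, so we then have an $(\epsilon\rho/2)$-compressor. Since $t\ge12$, both $\rho/(2L)$ and $\epsilon\rho/2$ are at least $\epsilon'$. $\square$

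## 4 Boosting without Labels

In this section $X=\{0,1\}^n$, and $s$ is an integer larger than a suitable absolute constant.

**DEFINITION 4.1.** *A nonempty set $T\subseteq X^k$ is an $\epsilon$-match for $Y\subseteq X$ if*
$$|T\cap Y^k|\ge\epsilon\max(|T|,|Y|^k).$$
*The line of $T$ through $z\in X^k$ in direction $i$ is the set $\{x\in X:(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_k)\in T\}$.*

An $\epsilon$-compressor for $Y^k$ gives an $\epsilon$-match for $Y$. We will approximate $Y$ by a union of lines of any match. Progress is measured by the *score*
$$\Phi_Y(C)=\mu(C\cap Y)-s\,\mu(C\setminus Y),$$
which is additive over disjoint sets and is at most $1$.

**4.1 The Weak Learner.**

> **Input:** A tuple $z\in T\subseteq X^k$ and parameters $s,\epsilon$. Let $\ell=\lceil\log_s(1/\epsilon)\rceil$.
>
> 1. Choose uniformly a set $I=\{i_1<\dots<i_\ell\}\subseteq[k]$, an index $j\in[\ell]$ and a number $h\in[s^{6\ell}]$.
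> 2. Repeat $h$ times: overwrite positions $i_{j+1},\dots,i_\ell$ of $z$ with fresh uniform elements of $X$, and record the line through the resulting tuple in direction $i_j$.
>
> **Output:** The union $C$ of the recorded lines.

*Figure 1: The weak learner.*

**LEMMA 4.1. (WEAK LEARNING)** *Let $2^{-s}\le\epsilon\le\frac12$, $k\ge s^{22}$ and $\mu(S)\ge1/s$. Let $T\subseteq X^k$ be an $\epsilon$-match for $S$, and let $z$ be uniform in $T$. The algorithm in Figure 1 records at most $(s/\epsilon)^6$ lines, and*
$$\Pr[\Phi_S(C)\ge s^{-8}]\ge\epsilon^7s^{-14}.$$

*Proof.* Note that $1\le\ell\le s$ and $1/\epsilon\le s^\ell\le s/\epsilon$. This bounds the number of lines.

Call an entry *bad* if it is outside $S$, and let $T_d$ be the set of tuples in $T$ with exactly $d$ bad entries. It would be a mistake to work with $T_0$, because $T$ may contain every tuple with a few bad entries. Instead, choose $d$ to maximize $|T_d|k^{-d/2}$. Then $|T|\ge|T_d|\ge k^{d/2}|T_0|\ge k^{d/2}\epsilon|T|$, so
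$$k^d\le s^{2\ell},\qquad d\le\ell,\qquad|T_d|\ge\epsilon\max(|T|,|S|^k).\tag{4.1}$$

Let $\mathcal E$ be the event that $z$ has exactly $d$ bad entries outside $I$. The number of pairs $(z,I)$ in $\mathcal E$ with exactly $i$ bad entries inside $I$ is
$$G_i=|T_{d+i}|\binom{d+i}{i}\binom{k-d-i}{\ell-i}.$$
In particular, $\Pr[\mathcal E]\ge G_0/(|T|\binom k\ell)\ge\epsilon(1-d\ell/k)\ge\epsilon/2$. Until the last paragraph of the proof we condition on $\mathcal E$.

**CLAIM 1.** $\Pr[z_I\notin S^\ell]\le8s^{-9}$.

*Proof.* By the choice of $d$,
$$\frac{G_i}{G_0}\le\Big(\frac{\sqrt k\,(d+1)\,\ell}{k-d}\Big)^i\le\Big(\frac{4s^2}{\sqrt k}\Big)^i\le(4s^{-9})^i .$$
Sum over $i\ge1$. $\square$

Let $\sigma$ consist of $I$ and the entries of $z$ outside $I$. Let $T^\sigma\subseteq X^\ell$ be the set of ways to complete $\sigma$ to a tuple of $T$. The event $\mathcal E$ depends only on $\sigma$, so given $\sigma$, the tuple $U=z_I$ is uniform in $T^\sigma$.

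**CLAIM 2.** *With probability at least $\frac12$, the density of $T^\sigma$ in $X^\ell$ is at least $s^{-6\ell}$.*

*Proof.* The number of possible $\sigma$ is at most
$$\binom k\ell\binom{k-\ell}d|X|^d|S|^{k-\ell-d}\le k^d\binom{k-d}\ell|X|^d|S|^{k-\ell-d}.$$
Each has probability at most $|T^\sigma|/G_0$. By (4.1), those of density below $s^{-6\ell}$ have total probability at most
$$\frac{s^{-6\ell}k^d|X|^{\ell+d}|S|^{k-\ell-d}}{\epsilon|S|^k}\le s^{-6\ell}\cdot s^{2\ell}\cdot s^{2\ell}\cdot s^{\ell}\le\frac12.\qquad\square$$

For $0\le i\le\ell$, let $\gamma_i$ be the fraction of $u\in X^{\ell-i}$ with $(U_1,\dots,U_i,u)\in T^\sigma$. Thus $\gamma_0$ is the density of $T^\sigma$ and $\gamma_\ell=1$. We first analyze the algorithm with $h$ replaced by
$$h^*=\min\big(\lceil1/\gamma_{j-1}\rceil,\ s^{6\ell}\big).$$
We always have $h^*\gamma_{j-1}\le2$. If $\gamma_{j-1}\ge s^{-6\ell}$, we also have $h^*\gamma_{j-1}\ge1$.

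Fix $\omega=(\sigma,j,U_1,\dots,U_{j-1})$, which determines $h^*$ and the distribution of $C$. Let $D(x)$ be the probability that one recorded line contains $x$. Then
$$\Pr[U_j=x\mid\omega]=\frac{D(x)}{\gamma_{j-1}|X|},\qquad\gamma_j=D(U_j),$$
and $\Pr[x\in C\mid\omega]=1-(1-D(x))^{h^*}$ lies between $\frac12\min(1,h^*D(x))$ and $h^*D(x)$.

The upper bound and Claim 1 give
$$\mathbb E\,\mu(C\setminus S)\le2\Pr[U_j\notin S]\le16s^{-9}.\tag{4.2}$$
The lower bound gives
$$\mathbb E\,\mu(C)\ge\tfrac12\,\mathbb E\min\big(\gamma_{j-1}/\gamma_j,\ h^*\gamma_{j-1}\big).\tag{4.3}$$
Suppose $\gamma_0\ge s^{-6\ell}$. The ratios $\gamma_{i-1}/\gamma_i$ have product $\gamma_0$, so there is a first index $i$ whose ratio is at least $s^{-6}$. All earlier ratios are below $1$, so $\gamma_{i-1}\ge\gamma_0\ge s^{-6\ell}$. If $j=i$, the minimum in (4.3) is therefore at least $s^{-6}$. Since $j$ is uniform and independent of $(\sigma,U)$, Claim 2 yields $\mathbb E\,\mu(C)\ge s^{-6}/(4\ell)\ge s^{-7}/4$. Together with (4.2),
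$$\mathbb E\,\Phi_S(C)=\mathbb E\big[\mu(C)-(s+1)\mu(C\setminus S)\big]\ge s^{-7}/8 .$$
As the score is at most $1$, it is at least $s^{-7}/16\ge s^{-8}$ with probability at least $s^{-7}/16$.

In the actual algorithm, $\mathcal E$ has probability at least $\epsilon/2$. Given $z$, $I$ and $j$, we have $h=h^*$ with probability $s^{-6\ell}\ge(\epsilon/s)^6$. The product of the three probabilities is at least $\epsilon^7s^{-14}$. $\square$

**4.2 One Round.** From now on $k=s^{31}$, $\epsilon\ge8\cdot2^{-s}$, and $T\subseteq X^k$ is an $\epsilon$-match for $Y$. Given a union of lines $C$, we want to run the weak learner on the part of $X$ that $C$ has not covered. A *trial on $C$* is the following procedure.

1. Draw $z\in T$ uniformly and let $J=\{i:z_i\notin C\}$. If $|J|<s^{22}$, return $C$.
2. Run Figure 1 with parameter $\epsilon/8$ on the coordinates in $J$, keeping the other coordinates of $z$ fixed.
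3. Discard every line for which a freshly drawn entry lies in $C$. Return the union $C^+$ of $C$ and the remaining lines of $T$.

**LEMMA 4.2.** *If $\mu(Y\setminus C)\ge1/s$, then $\Phi_Y(C^+)\ge\Phi_Y(C)+s^{-8}$ with probability at least $\epsilon^8s^{-15}$.*

*Proof.* Put $S=Y\setminus C$. The *frame* $\phi$ of $z$ consists of $J$ and the entries outside $J$. Let $T^\phi$ be the set of $u\in(X\setminus C)^J$ that complete $\phi$ to a tuple of $T$. Given $\phi$, the tuple $z_J$ is uniform in $T^\phi$. Call $\phi$ *good* if $|J|\ge s^{22}$ and $T^\phi\subseteq X^J$ is an $(\epsilon/8)$-match for $S$.

Summing over the frames whose entries lie in $Y\cap C$, we have
$$\sum|T^\phi\cap S^J|=|T\cap Y^k|,\qquad\sum|S|^{|J|}=|Y|^k,\qquad\sum|T^\phi|\le|T| .$$
So the frames for which $T^\phi$ is not an $(\epsilon/8)$-match account for at most $\frac\epsilon8(|T|+|Y|^k)\le\frac14|T\cap Y^k|$ tuples of $T\cap Y^k$.

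For a uniform tuple of $Y^k$, the size of $J$ is binomial with mean at least $s^{30}$. By the Chernoff bound, at most $e^{-s^{30}/8}|Y|^k\le\frac14|T\cap Y^k|$ tuples of $Y^k$ have $|J|<s^{22}$. Hence a uniform $z\in T$ has a good frame with probability at least $\epsilon/2$.

Given a good frame, apply Lemma 4.1 to $T^\phi$. With probability at least $(\epsilon/8)^7s^{-14}$, the union $C'$ of the recorded lines of $T^\phi$ has $\Phi_S(C')\ge s^{-8}$. A recorded line of $T^\phi$ is empty if a fresh entry lies in $C$. Otherwise it is the corresponding line of $T$ with $C$ removed. Thus $C^+$ is the disjoint union of $C$ and $C'$, and $\Phi_Y(C')=\Phi_S(C')$. Finally, $(\epsilon/2)(\epsilon/8)^7s^{-14}\ge\epsilon^8s^{-15}$ for large $s$. $\square$

**4.3 The Boosting Algorithm.** It remains to recognize a successful trial. We use the identity
$$\Phi_Y(C)=(s+1)\,\mu(Y)\Pr_{y\in Y}[y\in C]-s\,\mu(C),$$
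which involves only positive and unlabeled examples.

> **Input:** Uniform samples from $T$, a membership test for $T$, and parameters $s,\epsilon$.
>
> Draw $y\in T$, $x\in X^k$ and $\hat p\in\{s^{-10},2s^{-10},\dots,1\}$ uniformly. Define
> $$\hat\Phi(C)=\frac1k\sum_{i=1}^k\big((s+1)\,\hat p\,C(y_i)-s\,C(x_i)\big).$$
> Let $C^{(0)}=\emptyset$. For $r=1,\dots,R$, where $R=2s^8+1$:
>
> 1. Perform $Q=s^{16}\epsilon^{-8}$ independent trials on $C^{(r-1)}$.
> 2. Let $C^{(r)}$ maximize $\hat\Phi$ among $C^{(r-1)}$ and the results of these trials.
>
> **Output:** $C^{(R)}$, as a list of lines.

*Figure 2: Boosting with one batch of examples drawn from the match.*

**LEMMA 4.3. (TOTAL ERROR)** *The algorithm in Figure 2 runs in time $\operatorname{poly}(ns/\epsilon)$. With probability at least $\epsilon s^{-10}/2$, its output differs from $Y$ on at most a $3/s$ fraction of $X$.*

*Proof.* Each round adds at most $(8s/\epsilon)^6$ lines, and membership in a line costs one query to $T$. This gives the running time.

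With probability at least $\epsilon s^{-10}$ we have $y\in Y^k$ and $|\hat p-\mu(Y)|\le s^{-10}$. Condition on this, so that $y$ is uniform in $T\cap Y^k$.

First fix the samples and coins of all trials. These are independent of $x$ and $y$. Every set that the algorithm might examine is now determined by $R$ choices among $Q+1$ options. Since $Q+1\le2^{9s}$, there are at most $2^{s^{10}}$ such sets.

For a fixed set $C$, Hoeffding's bound shows that the average of $C(x_i)$ is within $s^{-10}$ of $\mu(C)$, except with probability $2e^{-2s^{11}}$. The same would hold for the average of $C(y_i)$ and the density of $C$ in $Y$ if $y$ were uniform in $Y^k$. The actual distribution of $y$ multiplies probabilities by at most $1/\epsilon\le2^s$. By a union bound, with probability at least $\frac34$, every examined set satisfies
$$|\hat\Phi(C)-\Phi_Y(C)|\le(3s+2)s^{-10}\le s^{-8}/4.\tag{4.4}$$

Next, the trials of each round are independent of the past. By Lemma 4.2, with probability at least $1-Re^{-s}\ge\frac34$, every round that starts with $\mu(Y\setminus C^{(r-1)})\ge1/s$ contains a trial that raises the score by $s^{-8}$.

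Suppose both events occur. The value of $\hat\Phi$ starts at $0$ and never decreases. By (4.4), it rises by at least $s^{-8}/2$ in each round of the kind just described, and it never exceeds $1+s^{-8}/4$. So not all $R$ rounds are of this kind. Since the sets $C^{(r)}$ only grow, $\mu(Y\setminus C^{(R)})<1/s$. Moreover $\Phi_Y(C^{(R)})\ge-s^{-8}/4$, which gives $\mu(C^{(R)}\setminus Y)\le2/s$. $\square$

## 5 Uniform Hardness Amplification in NP

We now combine the two previous sections. We will use the following observation several times.

**REMARK 5.1.** Suppose $A$ reads coins or padding bits on which $F$ does not depend. Then $\operatorname{cov}(A,F)$ is the average of the covariances obtained by fixing these bits. So if $|\operatorname{cov}(A,F)|\ge\epsilon$, a random fixing has absolute covariance at least $\epsilon/2$ with probability at least $\epsilon/2$.

**5.1 Proof of Theorem 1.1.** We first construct an amplifier whose decoder outputs a list. We then remove the list and choose the parameters.

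**5.1.1 The Amplifier.** Let $Y\subseteq\{0,1\}^n$, let $s\ge n+2$ be large, and let $p\in[0,1]$ be a rational guess for $\mu(Y)$. Put
$$k=s^{31},\qquad t=s,\qquad L=nk+1.$$
Compute an integer $M\in[0,2^{n+1}]$ within $1$ of $2^n((2\ln2)^{1/k}-p)$. Reading strings as integers, let
$$Y_p=Y\cup\{2^n,\dots,2^n+M-1\}\subseteq\{0,1\}^{n+2}.$$
Define $\mathrm{Amp}_{s,p}(Y)=F_H$ for $H=(Y_p)^k$. Its input length $Lw$ is at most $s^{66}$ and does not depend on $p$. If membership in $Y$ has NP certificates, then so does $\mathrm{Amp}_{s,p}(Y)$: give a surviving tuple and certificates for its entries.

**LEMMA 5.1.** *Let $F=\mathrm{Amp}_{s,p}(Y)$.*

1. *We have $|\mu(F)-\frac12|=O\big(s^{31}(|p-\mu(Y)|+2^{-n})\big)$.*
2. *Let $|\operatorname{cov}(A,F)|\ge\epsilon\ge2^{-s/20}$. Given $n,s,\epsilon$, one can print in time $\operatorname{poly}(s/\epsilon)$ a list of circuits with $A$-gates. With probability at least $1-2^{-s}$, one of them computes $Y$ with error at most $12/s$.*

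*Proof.* Let $\eta=|p-\mu(Y)|+2^{-n}$. For the first part we may assume $k\eta\le1$. For some $\xi$ with $|\xi|\le\eta$,
$$\lambda=\tfrac12\big(\mu(Y)+M2^{-n}\big)^k=(1+\xi)^k\ln2=\ln2+O(k\eta).$$
Since $2^{-t}$ and $2^{-L}$ are at most $\eta$, Lemma 3.1 gives the claim.

For the second part, $t\ge12\log_2(2/\epsilon)$, so Lemma 3.2 applies. With probability at least $\epsilon'$ it yields an $\epsilon'$-compressor for $(Y_p)^k$, where
$$\epsilon'=(\epsilon/(Ls))^{18}\ge2^{-0.9s}s^{-594}\ge8\cdot2^{-s}$$
for large $s$. By Remark 3.1, this is an $\epsilon'$-match for $Y_p$ that we can sample and recognize. Lemma 4.3 then gives, with probability $\Omega(\epsilon's^{-10})$, a circuit with error at most $3/s$ for $Y_p$. Restricted to the first $2^n$ inputs, it has error at most $12/s$ for $Y$. Repeat the whole procedure $\operatorname{poly}(s/\epsilon)$ times. $\square$

**5.1.2 Removing the List.** The next lemma is the reduction of [2], based on [19]. Assume that the witnesses for $f_n$ have length exactly $u=u(n)$, a polynomially bounded power of two.

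**LEMMA 5.2.** *There are sets $Y_n\subseteq\{0,1\}^{n'}$, with $n\le n'\le\operatorname{poly}(n)$ and with membership in NP given $1^n$, for which the following holds. Any list of circuits can be turned, in randomized polynomial time, into one circuit that accepts only yes-instances of $f_n$. If some circuit in the list computes $Y_n$ with error at most $\eta$, then with probability at least $1-2^{-2n}$ the new circuit computes $f_n$ with error at most $16u^2\eta$.*

*Proof.* An instance of $Y_n$ is a tuple $(x,g,j,i)$, where $x\in\{0,1\}^n$, the map $g:\mathbb F_2^u\to\mathbb F_2^{u+1}$ is affine, $j\in\{2,\dots,u+1\}$ and $i\in[u]$. It belongs to $Y_n$ if $x$ has a witness $y$ such that $y_i=1$ and the first $j$ bits of $g(y)$ vanish.

The new circuit has $48un$ random pairs $(g,j)$ hard-wired. For each pair and each listed circuit, it reads off a candidate witness from the answers for $i=1,\dots,u$. It accepts if some candidate is a valid witness.

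If $x$ is a yes-instance, there is a $j$ for which the expected number $\nu$ of witnesses passing the hash test lies in $[\frac14,\frac12]$. By pairwise independence, exactly one passes with probability at least $\nu(1-\nu)\ge\frac18$. So a random pair isolates a witness with probability at least $1/(8u)$.

By Markov's inequality, for all but a $16u^2\eta$ fraction of the strings $x$, the good circuit errs for some $i$ on at most a $1/(16u)$ fraction of the pairs. For each such yes-instance, all the hard-wired pairs fail with probability at most $(1-\frac1{16u})^{48un}\le e^{-3n}$. Take a union bound over $x$. $\square$

**5.1.3 Choice of Parameters.** Let $s=n^\tau$, with $\tau$ an integer such that for large $n$,
$$s\ge\max\big(n'+2,\ 20(n+1),\ 192u^2n^c\big).$$
Choose an integer $\kappa\ge67\tau$ with $\alpha\kappa>31\tau+1$. For $N\in\mathcal N_n$, let
$$p=\min\big(1,(N-n^\kappa)/n^{\kappa-1}\big),\qquad F_N=\mathrm{Amp}_{s,p}(Y_n),$$
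with the input padded to length $N$. This family is in NP.

Some $N\in\mathcal N_n$ has $|p-\mu(Y_n)|\le n^{1-\kappa}$. For this $N$, Lemma 5.1 gives
$$|\mu(F_N)-\tfrac12|=O(n^{31\tau+1-\kappa})\le N^{-1+\alpha}$$
when $n$ is large. This proves the first item.

For the second item, $B$ draws $O(n/\epsilon)$ random fixings of the padding. By Remark 5.1, except with probability $2^{-2n}$, one of them has absolute covariance at least $\epsilon/2\ge2^{-s/20}$. The algorithm runs the decoder of Lemma 5.1 for each fixing and passes all the resulting circuits to Lemma 5.2. The final circuit accepts only yes-instances. Its error is at most $192u^2/s\le n^{-c}$, except with probability $2^{1-2n}+2^{-s}\le2^{-n}$. Theorem 1.1 follows. $\square$

**5.2 Proof of Corollary 1.2.** Let $f$ be mildly hard with exponent $c$, and apply Theorem 1.1 with $c+1$. Enumerate the clocked PPT algorithms as $A_1,A_2,\dots$.

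For each $j$, define a PPT algorithm $B_j$ for $f$. On an input of length $n$, it goes through all $N\in\mathcal N_n$, all $i\le j$ and $O(nN^j)$ random fixings of the coins of $A_i$. Each time it runs $B$ with $\epsilon=N^{-j}/2$. It accepts if one of the resulting circuits accepts.

No circuit accepts a no-instance. So if $n$ is large and $|\operatorname{cov}(A_i,F_N)|\ge N^{-j}$ for some such $i$ and $N$, then $B_j$ errs with probability at most $n^{-c-1}+2^{1-n}\le n^{-c}$. By hardness, infinitely many $n$ therefore satisfy
$$|\operatorname{cov}(A_i,F_N)|<N^{-j}\qquad\text{for all }i\le j\text{ and all }N\in\mathcal N_n.\tag{5.1}$$
Choose large $n_1<n_2<\cdots$ so that $n_j$ satisfies (5.1) for $j$. Choose $N_j\in\mathcal N_{n_j}$ by the first item of Theorem 1.1. Along these lengths every PPT algorithm has negligible covariance, and $\mu(F_N)(1-\mu(F_N))$ tends to $\frac14$. This proves the first statement.

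If the hardness holds for all large $n$, then so does (5.1), for each $j$. If it holds against time $2^{n^\delta}$ for a rational $0<\delta<1$, use the same argument for an algorithm $A$ whose running time and inverse covariance are at most $2^{N^{\delta/(2\kappa)}}$. The resulting algorithm for $f_n$ takes time $2^{O(n^{\delta/2})}$, a contradiction. $\square$

**5.3 Improving the balance.** We finally prove Theorem 1.3. The bias of $F$ comes from the error in $p$, since an input length can encode only $O(\log N)$ bits of the density. We keep $s=n^\tau$ and $\kappa$ from Section 5.1.3, chosen for an exponent larger than the hardness exponent of $f$.

*Proof of the first part.* Suppose $f$ is balanced and mildly hard with advice. For $N\in\mathcal N_n$, let $F_N=\mathrm{Amp}_{s,1/2}(f_n)$, padded to length $N$. By Lemma 5.1, its bias is $2^{-N^{\Omega(1)}}$.

Suppose a PPT algorithm had absolute covariance at least $N^{-j}$ with $F_N$ for infinitely many $N$. Apply Remark 5.1 and Lemma 5.1 to all $N\in\mathcal N_n$. For infinitely many $n$, the resulting list contains a circuit of error at most $12/s$ with probability close to $1$. This contradicts the hypothesis. So all covariances are negligible, and (1.1) gives the claim.

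If $f$ is balanced and has unique witnesses, let $Y_n$ instead consist of the triples $(x,i,b)$ such that $x$ has a witness with $i$-th bit $b$. This set has density exactly $\frac14$, so we use $\mathrm{Amp}_{s,1/4}(Y_n)$. A circuit with error $\eta$ for $Y_n$ reveals the witness, when there is one, for all but a $2u\eta$ fraction of the strings $x$. Trying all listed circuits and verifying their candidates gives a PPT algorithm for $f$. The same argument now applies. $\square$

*Proof of the second part.* We may take $c$ to be an integer. Suppose that every NP family has a PPT predictor with success at least $\frac12+N^{-c}$ at all large lengths, under every samplable ensemble. Let $f$ be mildly hard, let $Y_n$ be as in Lemma 5.2, and put $d=\kappa c+31\tau+1$. We use the supposition twice.

First we estimate $\mu(Y_n)$. Give each pair $(n,j)$ with $0\le j\le n^d$ its own input length $n^{\kappa'}+j$, for a large constant $\kappa'$. At that length, define an NP predicate that reads $n^{3d}$ strings of length $n'$ from its input, and accepts if at least a $j/n^d$ fraction of them lie in $Y_n$.

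Suppose $|j/n^d-\mu(Y_n)|\ge n^{-d}$. By Hoeffding's bound, on all but an exponentially small fraction of its inputs, the predicate equals the truth value of "$j/n^d\le\mu(Y_n)$". Its predictor under the uniform distribution therefore outputs this truth value with probability $\frac12+1/\operatorname{poly}(n)$. Take majority votes, and let $j$ be the largest index that gets a positive answer, or $0$ if there is none. This computes in polynomial time a number $p=j/n^d$ such that
$$|p-\mu(Y_n)|\le2n^{-d}\tag{5.2}$$
with probability at least $1-2^{-n}$.

Second, for $N\in\mathcal N_n$ define $G_N(p,a)=\mathrm{Amp}_{s,p}(Y_n)(a)$, padded to length $N$. The number $p$ takes $O(\log n)$ bits, so the input fits for large $n$. The sampler for $\mathcal D_N$ computes $p$ as above and chooses the remaining bits uniformly. Its running time grows with $c$, but the length of its output does not.

Let $A$ be the supposed predictor for $G$ under $\mathcal D$, and take $N=n^\kappa$. For some $p$ satisfying (5.2), the algorithm $A(p,\cdot)$ succeeds with probability at least $\frac12+N^{-c}-2^{-n}$. By Lemma 5.1, the bias of $G_N(p,\cdot)$ is $O(n^{31\tau-d})=O(N^{-c}/n)$. By (1.1), the absolute covariance is then at least $N^{-c}/4$.

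Apply Remark 5.1 and Lemma 5.1 for each of the $n^d+1$ values of $p$, and pass all the circuits to Lemma 5.2. This gives a PPT algorithm that computes $f_n$ with error at most $192u^2/s+2^{-n}$ for all large $n$, contradicting the hardness of $f$. $\square$

## References

[1] Boaz Barak, Moritz Hardt, and Satyen Kale. The uniform hardcore lemma via approximate Bregman projections. In *Proc. 20th SODA*, 2009.

[2] Shai Ben-David, Benny Chor, Oded Goldreich, and Michael Luby. On the theory of average case complexity. *Journal of Computer and System Sciences*, 44(2), 1992.

[3] Andrej Bogdanov and Luca Trevisan. Average-case complexity. *Foundations and Trends in Theoretical Computer Science*, 2(1), 2006.

[4] Joshua Buresh-Oppenheim, Valentine Kabanets, and Rahul Santhanam. Uniform hardness amplification in NP via monotone codes. *Electronic Colloquium on Computational Complexity*, 2006.

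[5] François Denis. PAC learning from positive statistical queries. In *Proc. 9th ALT*, 1998.

[6] Yotam Dikstein, Max Hopkins, Russell Impagliazzo, and Toniann Pitassi. High rate efficient local list decoding from HDX. arXiv:2601.22535, 2026.

[7] Yevgeniy Dodis, Rafail Ostrovsky, Leonid Reyzin, and Adam Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM Journal on Computing*, 38(1), 2008.

[8] Oded Goldreich and Leonid A. Levin. A hard-core predicate for all one-way functions. In *Proc. 21st ACM STOC*, 1989.

[9] Shafi Goldwasser and Michael Sipser. Private coins versus public coins in interactive proof systems. In *Proc. 18th ACM STOC*, 1986.

[10] Alexander Healy, Salil Vadhan, and Emanuele Viola. Using nondeterminism to amplify hardness. *SIAM Journal on Computing*, 35(4), 2006.

[11] Shuichi Hirahara. Average-case hardness of NP from exponential worst-case hardness assumptions. In *Proc. 53rd ACM STOC*, 2021.

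[12] Thomas Holenstein. Key agreement from weak bit agreement. In *Proc. 37th ACM STOC*, 2005.

[13] Russell Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proc. 36th IEEE FOCS*, 1995.

[14] Russell Impagliazzo, Ragesh Jaiswal, Valentine Kabanets, and Avi Wigderson. Uniform direct product theorems: Simplified, optimized, and derandomized. *SIAM Journal on Computing*, 39(4), 2010.

[15] Russell Impagliazzo and Leonid A. Levin. No better ways to generate hard NP instances than picking uniformly at random. In *Proc. 31st IEEE FOCS*, 1990.

[16] Ryan O'Donnell. Hardness amplification within NP. *Journal of Computer and System Sciences*, 69(1), 2004.

[17] Luca Trevisan. List-decoding using the XOR lemma. In *Proc. 44th IEEE FOCS*, 2003.

[18] Luca Trevisan. On uniform amplification of hardness in NP. In *Proc. 37th ACM STOC*, 2005.

[19] Leslie G. Valiant and Vijay V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

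[20] Andrew C. Yao. Theory and applications of trapdoor functions. In *Proc. 23rd IEEE FOCS*, 1982.
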